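# Coding theorems for the information rate function with fixed-length and deterministic codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate–distortion–perception function, and more generally the least mutual information under any constraints on the joint law of source and reconstruction, is achieved by variable-length codes with unlimited common randomness (Theis and Wagner, 2021). We determine the optimal rate when common randomness, all randomness, or variable-length coding is unavailable, again for arbitrary sources and constraints. Restricting randomness changes which joint laws can be produced, but not what they cost. The cost is the mutual information for variable-length codes, and the larger of the mutual information and a new covering rate for fixed-length codes. The only case we exclude is deterministic fixed-length coding of discrete sources, where we show that the formula can fail.

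## 1 Introduction

A lossy code is often required to produce reconstructions which are both close to the data and distributed like the data. The *rate–distortion–perception function* (RDPF) of Blau and Michaeli (2019) is the least mutual information compatible with these two requirements. Both are constraints on the joint law of a data point and its reconstruction. Allowing arbitrary constraints of this kind gives the *information rate function* (IRF).

Theis and Wagner (2021, Theorem 3) proved that the IRF is the least rate at which every letter of a memoryless source can be made to satisfy the constraints. Their theorem needs no regularity assumptions. It does rely on variable-length coding and unlimited common randomness, through the construction of Li and El Gamal (2018), and they left open what fixed-length and deterministic codes can achieve.

The closest later result is due to Chen et al. (2022); see also the survey by Chen and Khisti (2026). For the RDPF, they showed that deterministic codes suffice when both thresholds are positive, and that private randomness suffices at perfect realism. They assume a convex divergence and the existence of nearly optimal test channels passing through a finite alphabet. Earlier, Winter (2002) had removed common randomness on finite alphabets when the law of each letter need only be approximated. These arguments perturb the joint law, which general constraints do not permit. Exact fixed-length results on finite alphabets are known at two extremes. If only the support of the joint law is constrained, the rate is the logarithm of a fractional covering number (McEliece and Posner, 1971; Lovász, 1975; Abroshan et al., 2015). If the whole memoryless channel $W^N$ must be reproduced, the rate with common randomness is $\log\sum_y\max_x W(y\mid x)$ (Cubitt et al., 2011).

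We answer the question for arbitrary sources and constraints, with one exception described below. Suppose that a class of codes can produce a joint law $P$ at some finite cost. We show that the least rate at which it produces exactly $P$ on every letter is

$$
I(P)\quad\text{with variable length,}\qquad \max\{I(P),\Lambda(P)\}\quad\text{with fixed length,}
$$

whether the codes use common randomness, private randomness or none. Here $I(P)$ is the mutual information and $\Lambda(P)$ is a covering rate. On finite alphabets $\Lambda$ is the zero-error rate of McEliece and Posner. In general it is not determined by the support of $P$, and depends on how quickly the density of $P$ approaches zero. The exception is deterministic fixed-length coding of discrete sources, for which the formula can be false.

Section 2 introduces the classes of codes and the covering rate. Section 3 builds up to the coding theorem (Theorem 4) and specializes it to finite sources and to the RDPF.

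## 2 Preliminaries

The source $X\sim P_X$ and the reconstruction $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. A *law* is a distribution $P$ on $\mathcal X\times\mathcal Y$ with first marginal $P_X$. We write $P_Y$ for its second marginal and $I(P)$ for its mutual information. Information is counted in bits, $h_2$ is the binary entropy function, and $[L]=\{1,\dots,L\}$.

**Definition 1.** Given functions $D_i$ of laws and thresholds $\theta_i$, let $\mathcal C$ be the set of laws with $D_i[P]\le\theta_i$ for all $i$. The IRF is $R(\boldsymbol\theta)=\inf_{P\in\mathcal C}I(P)$.

The RDPF $R(\theta_d,\theta_D)$ corresponds to the constraints $\mathbb E[d(X,Y)]\le\theta_d$ and $D[P_X,P_Y]\le\theta_D$. Any set of laws can occur as $\mathcal C$, including a single law. An infimum over the empty set is $\infty$.

**Definition 2.** Let $X^N$ consist of $N$ independent copies of $X$, and let $U$ be an independent seed. A *code* of blocklength $N$ is a pair of Markov kernels: an encoder which draws a message $K$ in a countable set given $(X^N,U)$, and a decoder which draws $Y^N$ given $(K,U)$.

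A general code uses *common randomness*. It uses *private randomness* if $U$ is constant, and is *deterministic* if, in addition, both kernels are functions. A *variable-length* code has $H[K\mid U]<\infty$ and rate $H[K\mid U]/N$. A *fixed-length* code has $K\in[M]$ and rate $(\log M)/N$.

This gives six classes of codes. We call a code *one-shot* if $N=1$.

**Definition 3.** A code *meets the constraints* if the law of $(X_n,Y_n)$ lies in $\mathcal C$ for every $n$. A rate $R$ is *achievable* in a class if, for all large $N$, the class contains codes of blocklength $N$ which meet the constraints, and the limit superior of their rates is at most $R$.

A code of blocklength $N_0$ extends to any $N\ge N_0$. We cover $[N]$ by $\lceil N/N_0\rceil$ windows, the last of which may overlap its predecessor, and reconstruct each letter from one window containing it. By a diagonal argument, $R<\infty$ is therefore achievable if and only if it is at least the infimum of the rates of all codes in the class which meet the constraints.

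**Definition 4.** A law is *realizable* in a class if it is the law of some $(X_n,Y_n)$ under some code in that class, of any rate.

A stochastic encoder can generate the other $N-1$ letters itself, so in the four stochastic classes realizability is a one-shot property. The resulting conditions are as follows.

| | Variable length | Fixed length |
|---|---|---|
| Common | $I(P)<\infty$ | $X-(K,U)-Y$ with $K$ finitely valued and $U$ independent of $X$ |
| Private | $X-K-Y$ with $H[K]<\infty$ | $X-K-Y$ with $K$ finitely valued |
| Deterministic | $Y=\phi(X,X_1',\dots,X_r')$ with $H[Y]<\infty$ | $Y=\phi(X,X_1',\dots,X_r')$ with $Y$ finitely valued |

Dashes denote Markov chains, and the $X_j'$ are further independent source letters. The first entry follows from Li and El Gamal (2018). The second row asks for finite common entropy (Kumar et al., 2014) and finite nonnegative rank, respectively.

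It remains to define the covering rate. For a nonempty family $\mathcal F$ of subsets of $[L]$, the minimax theorem gives

$$
v(\mathcal F):=\max_q\min_{S\in\mathcal F}q(S)=\min_\pi\max_{i\in[L]}\pi\{S: i\in S\}, \tag{1}
$$

where $q$ and $\pi$ range over distributions on $[L]$ and $\mathcal F$. For the empty family we put $v=1$.

**Definition 5.** Let $R\ge0$ and $c\ge1$. Functions $f_1,\dots,f_L:\mathcal X\to[0,\infty)$ form an *$(R,c)$-cover* if for every $t\in(0,1)$ there is a family $\mathcal F$ with

$$
v(\mathcal F)\ge2^{-R}\qquad\text{and}\qquad \Pr\big[\{i:f_i(X)>t\}\notin\mathcal F\big]\le c\,t^{1/c}. \tag{2}
$$

In words, a suitably drawn random index has $f_i(x)>t$ with probability at least $2^{-R}$, except for a set of $x$ whose probability is polynomially small in $t$.

Covers are preserved under *domination*. Let $(f_i)$ be an $(R,c)$-cover and $0<\gamma\le1$. If a finite list $(g_j)$ contains, for each $i$, a function $g_{j(i)}\ge\gamma\min\{f_i,1\}$, then $(g_j)$ is an $(R,c/\gamma)$-cover. Indeed, for $t\ge\gamma$ the required probability bound is at least one. For $t<\gamma$, take the family $\mathcal F$ belonging to $t/\gamma$ and use all sets which contain $j(S)$ for some $S\in\mathcal F$.

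**Definition 6.** Let $I(P)<\infty$ and let $f$ be the density of $P$ with respect to $P_X\otimes P_Y$. The *covering rate* $\Lambda(P)$ is the infimum of all $R$ for which there are constants $L,c$ and a random list $(\tilde Y_1,\dots,\tilde Y_L)$ such that each $\tilde Y_i$ has a density with respect to $P_Y$, and $f(\cdot,\tilde Y_1),\dots,f(\cdot,\tilde Y_L)$ is almost surely an $(R,c)$-cover. We put

$$
\Gamma(P)=\max\{I(P),\Lambda(P)\}.
$$

The list is random only so that $\Lambda$ does not depend on the version of $f$. If $Y$ is discrete, a fixed list of atoms will do. Being an $(R,c)$-cover is a measurable property of the list, since there are finitely many families and it suffices to test rational $t$.

## 3 Achievability with restricted codes

We begin with two lemmas about types, that is, empirical distributions. If discrete variables $K_1,\dots,K_m$, dependent or not, share a distribution $p$ of finite entropy, then their type $Z$ satisfies

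$$
H[Z]\le\sum_kH[Z(k)]\le\sum_k\min\{\log(m+1),\,m\,h_2(p(k))\}=o(m). \tag{3}
$$

The last step is dominated convergence, using $\sum_kh_2(p(k))\le H[K_1]+\log e$.

The first lemma inserts a discrete variable between $X$ and $Y$ without changing their joint law. This operation is known as channel upgrading (Tal and Vardy, 2013; Ordentlich and Tal, 2020). We need the following particular form of it.

**Lemma 1.** *Let $X-K-Y$ with $H[K]<\infty$. Put $K_1=K$, draw $K_2,\dots,K_m$ independently from $P_{K\mid Y}(\cdot\mid Y)$, and let $Z$ be the type of $K_1,\dots,K_m$. Then $X-K-Z-Y$, $\Pr[K=k\mid Z]=Z(k)$, and $I[X;Z]\le I[X;Y]+H[Z]/m$.*

*Proof.* Given $K$, the variable $X$ is independent of $(Y,Z)$. Given $Y$, the $K_j$ are i.i.d., so $\Pr[K=k\mid Y,Z]=Z(k)$ by symmetry. This proves the first two claims. The Markov chain, symmetry and the conditional independence of the $K_j$ then give

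$$
I[X;Z]-I[X;Y]=I[X;Z\mid Y]\le I[K_1;Z\mid Y]\le\frac{I[K^m;Z\mid Y]}{m}\le\frac{H[Z]}{m}.\qquad\square
$$

The lemma also applies on the side of the source. If $H[Z]<\infty$, use it for the chain $Z-Z-X$. The type $A$ of $m$ independent draws from $P_{Z\mid X}(\cdot\mid X)$, the first of which is $Z$, then satisfies

$$
X-A-Z\qquad\text{and}\qquad I[A;Z]\le I[X;Z]+H[A]/m. \tag{4}
$$

The second lemma combines type covering (Csiszár and Körner, 1981), which Winter (2002) applied to channel simulation, with the cyclic symmetry used by Chen et al. (2022). For a joint type $\tau$ on countable alphabets $\mathcal A\times\mathcal Z$, let $T_\tau$, $T_\tau^A$ and $T_\tau^Z$ be the sets of length-$N$ sequences whose types are $\tau$ and its two marginals. Put $\rho_\tau=|T^A_\tau||T^Z_\tau|/|T_\tau|\ge1$.

**Lemma 2.** *For prime $N$ there is a map $\psi:\mathcal A^N\times\mathcal Z^N\to\mathcal Z^N$, taking at most $N^3\rho_\tau$ values on each $T_\tau$, with the following property. If $(X_n,A_n,Z_n)$ are i.i.d. copies of a chain $X-A-Z$ and $\tilde Z^N=\psi(A^N,Z^N)$, then $(X_n,\tilde Z_n)\sim P_{X,Z}$ for every $n$.*

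*Proof.* A uniform word from $T^Z_\tau$ has joint type $\tau$ with a given $a^N\in T_\tau^A$ with probability $1/\rho_\tau$. Since $|T^A_\tau|\le N!<e^{N^2-1}$, the union bound shows that some set of at most $N^2\rho_\tau$ words contains such a partner for every $a^N$.

Choose one pair $(a^N,z^N)$ in each orbit of $T_\tau$ under cyclic shifts, map it to a partner of $a^N$ in this set, and extend the map so that it commutes with shifts. This is well defined. As $N$ is prime, an orbit either has $N$ elements or consists of one constant sequence, and in the latter case the only partner is $z^N$.

By shift invariance, the pairs $(A_n,\tilde Z_n)$ all have the same distribution. Because $\psi$ preserves the joint type, this distribution is the expected joint type, namely $P_{A,Z}$. Finally, given $(A^N,Z^N)$, the letter $X_n$ has distribution $P_{X\mid A}(\cdot\mid A_n)$. $\square$

Our first theorem concerns one-shot codes. It transfers the information and covering rates of a law to the message of a code which realizes that law.

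**Theorem 1.** *Let $P$ be realizable by fixed-length codes with private randomness, or with common randomness, and let $R>\Gamma(P)$. Then the same class contains a one-shot code with law $P$, message $Z$ and encoder $W_u(z\mid x)$ such that, for some constant $c$ and almost every $u$,*

$$
I[X;Z\mid U=u]\le R\qquad\text{and}\qquad\big(W_u(z\mid\cdot)\big)_z\text{ is an }(R,c)\text{-cover.}
$$

*Proof.* **Private randomness.** Let $X-K-Y$, where $K\in[M]$ has distribution $p>0$. Take $Z$ from Lemma 1, with $m\ge M$ so large that $I[X;Z]\le R$. The encoder $W=P_{Z\mid X}$ and the decoder $P_{Y\mid Z}$ realize $P$. We may use the versions

$$
f(x,y)=\sum_k\frac{p(k\mid x)\,p(k\mid y)}{p(k)},\qquad W(z\mid x)=\Pr[Z=z]\sum_k\frac{p(k\mid x)\,z(k)}{p(k)}.
$$

For $P_Y$-almost every $y$, the support of $p(\cdot\mid Y)$ equals that of $p(\cdot\mid y)$ with positive probability. For such a $y$, choose a type $z$ with this support. Then $\Pr[Z=z]>0$ and $z(k)\ge p(k\mid y)/m$, so

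$$
W(z\mid x)\ge\frac{\Pr[Z=z]}{m}\,f(x,y).
$$

Apply this to the entries of one realization of the list in Definition 6. The cover property follows by domination.

**Common randomness.** Fix a one-shot code for $P$ with $M$ messages, and call it the base code. After moving the decoder's randomness into the seed $U_0$, its output is a function $g(K,U_0)$, which the encoder knows. Let $P_x$ be the distribution of the output on input $x$. We construct two further codes for $P$ and mix them.

*A code with little information.* Let $Q$ be the average over $k\in[M]$ of the distributions of $g(k,U_0)$. Then $P_x\le MQ$, so there is a jointly measurable density $w(x,\cdot)=dP_x/dQ$ with values in $[0,M]$. Let the seed $U$ consist of $U_0$ and independent candidates $C_1,\dots,C_m\sim Q$. With $b=m+m^{2/3}$, the encoder selects $C_i$ with probability $w_i/b$, where

$$
w_i=w(X,C_i)\,\mathbf 1\Big\{\sum_{j\ne i}w(X,C_j)\le b-M\Big\}.
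$$

If any indicator equals one, then $\sum_jw(X,C_j)\le b$, so these probabilities sum to at most one. With the remaining probability the encoder runs the base code. Given $X=x$, the indicator in $w_i$ is independent of $C_i$, and the decision to run the base code is independent of $U_0$. Every branch thus contributes a multiple of $P_x$ to the output distribution, and the code has law $P$.

Let $K'$ be its message, $a_k=\Pr[K'=k\mid X,U]$ and $\varphi(t)=t\log t$. Then

$$
I[X;K'\mid U]=\sum_k\mathbb E\big[\varphi(a_k)-\varphi(\mathbb E[a_k\mid U])\big].
$$

The $m$ candidates contribute $(m/b)\,\mathbb E[\varphi(w_1)-\varphi(\mathbb E[w_1\mid U])]$. By Chebyshev's inequality, $\mathbb E|w_1-w(X,C_1)|\to0$ as $m\to\infty$. Since $\varphi$ is uniformly continuous on $[0,M]$, the contribution tends to

$$
\mathbb E\big[\varphi(w(X,C_1))-\varphi(\mathbb E[w(X,C_1)\mid C_1])\big]=D_{\rm KL}[P\,\|\,P_X\otimes Q]-D_{\rm KL}[P_Y\,\|\,Q]=I(P).
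$$

The other $M$ terms tend to zero, because the base code is run with probability $1-m\mathbb E[w_1]/b\to0$. Fix $m$ with $I[X;K'\mid U]<R$.

To obtain a bound for every seed, put $J(u)=I[X;K'\mid U=u]\in[0,\log(m+M)]$. Add a uniform variable to the seed to break ties, and split the seed space into $s$ equally likely sets, ordered by increasing $J$. The new seed consists of a draw $u_j$ from the seed distribution conditioned on each set. The encoder privately picks $j\in[s]$ uniformly, uses $u_j$, and includes $j$ in its message. The law is unchanged. For $j<s$, the value $J(u_j)$ is at most the mean of $J$ on the next set. Given the new seed, the information in the message is therefore

$$
\frac1s\sum_jJ(u_j)\le I[X;K'\mid U]+\frac{\log(m+M)}{s}\le R-\delta
$$

for some $\delta>0$, once $s$ is large.

*A code with the cover property.* Take a list $\tilde Y_1,\dots,\tilde Y_L$ as in Definition 6 for the rate $R$. By conditioning on an event of positive probability, we may assume that the densities $\nu_i$ of the $\tilde Y_i$ with respect to $P_Y$ are bounded by some $\beta\ge1$. Put $\gamma=1/(2L\beta)$. The seed consists of the list and two independent seeds for the base code.

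The encoder selects $\tilde Y_i$ with probability $\gamma\min\{f(x,\tilde Y_i),1\}$. For almost every $x$ this contributes $h(x,y)P_x(dy)$ to the output distribution, where

$$
h(x,y)=\gamma\min\{1,1/f(x,y)\}\sum_i\nu_i(y)\in[0,\tfrac12].
$$

Let $\bar h(x)=\int h(x,y)P_x(dy)$. If no entry is selected, the encoder runs the base code twice, obtaining independent outputs $Y',Y''\sim P_x$. It communicates $Y'$ with probability

$$
\frac12+\frac{h(x,Y'')-h(x,Y')}{2(1-\bar h(x))}\in[0,1],
$$

and $Y''$ otherwise. This branch has probability $1-\bar h$, and its output has density $1+(\bar h-h)/(1-\bar h)=(1-h)/(1-\bar h)$ with respect to $P_x$. The code therefore has law $P$. It uses $L+2M$ messages.

*The mixture.* Give the two codes independent seeds. The encoder privately chooses the second with probability $\eta>0$ and reports its choice. For every seed, the information is at most $R-\delta+\eta\log(L+2M)$, which is at most $R$ for small $\eta$. The encoder's probabilities include the functions $\eta\gamma\min\{f(\cdot,\tilde Y_i),1\}$. By domination they almost surely form a cover, with a constant that does not depend on the seed. $\square$

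The next theorem compresses such messages in blocks. The difficulty is that a fixed-length encoder must do something on atypical blocks, and the error it makes there has to be cancelled exactly, even where $W(z\mid x)$ is arbitrarily small.

**Theorem 2.** *For all $L,R,c$ and $\varepsilon>0$ there are a blocklength $N$, a set $\mathcal B\subseteq[L]^N$ with $\log|\mathcal B|\le N(R+\varepsilon)$, and $\alpha>0$ with the following property. Let $Z\in[L]$ be the output of a channel $W$ such that $I[X;Z]\le R$ and $(W(z\mid\cdot))_z$ is an $(R,c)$-cover. Then some stochastic encoder maps $X^N$ to $\hat Z^N\in\mathcal B$ so that $(X_n,\hat Z_n)\sim P_{X,Z}$ for every $n$. With probability $\alpha$, independently of its input, this encoder applies a fixed function $e$.*

*Proof.* Let $\delta=\varepsilon/3$ and let $N$ be a large prime. All constants below depend only on $L,R,c,\varepsilon$.

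**Typical blocks.** Choose $m$ with $L\log(m+1)\le\delta m$. The variable $A$ in (4) takes values in a finite set $\mathcal A$ and has $I[A;Z]\le R+\delta$. The encoder draws $(A_n,Z_n)$ given $X_n$, independently for each $n$, and computes $\tilde Z^N$ as in Lemma 2.

Let $\mathcal E$ be the event that the joint type $\tau$ has mutual information $I(\tau)>R+2\delta$. There are at most $(N+1)^{|\mathcal A|L}$ joint types, and the standard bounds on type classes give $\rho_\tau\le(N+1)^{|\mathcal A|L}2^{NI(\tau)}$. Outside $\mathcal E$, the word $\tilde Z^N$ thus lies in a set $\mathcal B_1$, not depending on $W$, with $\log|\mathcal B_1|\le N(R+2\delta)+O(\log N)$.

Mutual information is uniformly continuous on distributions over $\mathcal A\times[L]$. Hence $\mathcal E$ forces some entry of $\tau$ to differ from its mean by a positive constant. Hoeffding's inequality, applied to the letters other than $n$, gives a constant $\kappa>0$ such that, for large $N$,

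$$
\Pr[\mathcal E\mid X_n=x]\le 2^{-\kappa N}. \tag{5}
$$

**Atypical blocks.** Let $\mathcal F$ be a nonempty family with $v(\mathcal F)\ge2^{-R}$, and let $q$ attain the maximum in (1). Draw $\lceil NL2^{NR}\rceil$ words independently from $q^N$. They all miss a given product $S_1\times\dots\times S_N$ of members of $\mathcal F$ with probability at most $\exp(-NL)$. There are at most $2^{NL}$ such products, so some choice of words meets every one of them.

Take the union of these choices over all such families, of which there are at most $2^{2^L}$. Let $\mathcal B_2$ consist of all words within Hamming distance $r=\lceil2c\rceil$ of the union. Then $\log|\mathcal B_2|\le NR+O(\log N)$.

Let $e(x^N)$ be the first word in $\mathcal B_2$ which maximizes $\min_jW(z_j\mid x_j)$. We claim that, with $G=L^2+(cN)^r$,

$$
V^e_n(z\mid x):=\Pr[e_n(X^N)=z\mid X_n=x]\le G\,W(z\mid x)^2. \tag{6}
$$

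This is trivial if $W(z\mid x)\ge1/L$. Otherwise take $t$ with $W(z\mid x)<t<1/L$, and let $\mathcal F$ be the family in (2). Call position $j$ exceptional if $\{z':W(z'\mid X_j)>t\}\notin\mathcal F$.

Suppose that at most $r<N$ positions are exceptional. Some word in the union then has $W(z_j\mid X_j)>t$ at all other positions. Writing a most likely symbol at each exceptional position gives a word in $\mathcal B_2$ with $W(z_j\mid X_j)>t$ everywhere. In this case $e_n(X^N)\neq z$.

The event in (6) therefore requires at least $r$ exceptional positions other than $n$. Its probability is at most $(Nct^{1/c})^r\le(cN)^rt^2$. Letting $t$ decrease to $W(z\mid x)$ proves (6).

**Exact correction.** Let the provisional word be $\tilde Z^N$ outside $\mathcal E$ and $e(X^N)$ on $\mathcal E$. Let $V_n(\cdot\mid x)$ be the distribution of its $n$th letter given $X_n=x$. Lemma 2, (5), (6) and the Cauchy–Schwarz inequality give, for almost every $x$ and large $N$,

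$$
V_n(z\mid x)\le W(z\mid x)+\sqrt{2^{-\kappa N}G}\;W(z\mid x)\le\Big(1+\frac1N\Big)W(z\mid x).
$$

Put $\alpha=1/(N^2G)$ and define $W_n'$ by

$$
W=\alpha V_n^e+(1-\alpha)\Big(1-\frac1N\Big)V_n+\frac{1-\alpha}{N}\,W_n'. \tag{7}
$$

The first two terms on the right are at most $N^{-2}W$ and $(1-N^{-2})W$, so $W_n'\ge0$. Summing over $z$ shows that $W'_n$ is a channel. On the null set where this fails, we replace it by a fixed distribution.

With probability $\alpha$ the encoder outputs $e(X^N)$. Otherwise it computes the provisional word, picks a position $j$ uniformly, and overwrites that position with a draw from $W_j'(\cdot\mid X_j)$. By (7), every letter passes through exactly $W$. The output lies in the set $\mathcal B$ of words within distance one of $\mathcal B_1\cup\mathcal B_2$, and $\log|\mathcal B|\le N(R+\varepsilon)$ for large $N$. $\square$

This encoder is obtained from $W$ by arithmetic, comparisons and integration. If $W$ depends measurably on a seed, then so does the encoder.

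We turn to the lower bound. The converse of Theis and Wagner (2021) says that every code whose letters have laws $P_1,\dots,P_N$ satisfies

$$
H[K\mid U]\ge I[X^N;(K,U)]\ge I[X^N;Y^N]\ge\sum_nI(P_n). \tag{8}
$$

Fixed-length codes must pay the covering rate as well. Below, a product of $m$ laws is regarded as a law for the source $X^m$.

**Theorem 3.** *Let a fixed-length code, possibly with common randomness, have $M$ messages and letter laws $P_1,\dots,P_N$ with average $\bar P$. Then*

$$
\Gamma(\bar P)\le\frac{\log M}{N}\qquad\text{and}\qquad\Gamma(P_1\otimes\dots\otimes P_N)\le\log M.
$$

*Proof.* By (8) and convexity, $I(\bar P)\le(\log M)/N$. Let $f$ be the density of $\bar P$ with respect to the product of its marginals.

Move the decoder's randomness into the seed, so that $Y_n=g_n(K,U)$. If a message has probability zero given $U=u$, replace its codeword by that of the first message with positive probability. Each $g_n(k,U)$ then almost surely avoids any given $\bar P_Y$-null set, so it has a density with respect to $\bar P_Y$.

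Since $\int(1/f)\,d\bar P\le1$, we have $\mathbb E\sum_n1/f(X_n,Y_n)\le N$. The seeds $u$ with

$$
\mathbb E\Big[\sum_n\frac{1}{f(X_n,Y_n)}\;\Big|\;U=u\Big]\le2N
$$

therefore have probability at least $1/2$. Our random list consists of the $MN$ points $g_n(k,U)$, with $U$ conditioned on this set.

Fix such a seed $u$ and $t\in(0,1)$, and put $S(x)=\{(k,n):f(x,g_n(k,u))>t\}$. Markov's inequality gives

$$
\Pr\big[(K,n)\notin S(X_n)\text{ for some }n\mid U=u\big]\le2Nt. \tag{9}
$$

Let $\mathcal F$ be the family of sets $S$ with $\Pr[S(X)=S]>(2Nt)^{1/N}$. Then

$$
\Pr[S(X)\notin\mathcal F]\le2^{MN}(2Nt)^{1/N}\le c\,t^{1/c},\qquad c=2^{MN+1}.
$$

For any $S_1,\dots,S_N\in\mathcal F$, the event that $S(X_n)=S_n$ for all $n$ has probability greater than $2Nt$. By (9), there must be a message $k$ with $(k,n)\in S_n$ for all $n$. If $\mathcal F$ is nonempty, draw the $S_n$ independently from a minimizer $\pi$ in (1). A given $k$ has this property with probability at most $v(\mathcal F)^N$, and so $1\le Mv(\mathcal F)^N$. Thus $v(\mathcal F)\ge M^{-1/N}$, which also holds for empty $\mathcal F$. This proves $\Lambda(\bar P)\le(\log M)/N$.

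For the second claim, run independent copies of the code on the rows of an $N\times N$ array of source letters. Regard each of the $N$ cyclic diagonals, ordered by column, as one letter of the source $X^N$. A diagonal meets every row and column once, so its law is $P_1\otimes\dots\otimes P_N$. We obtain a code of blocklength $N$ with $M^N$ messages, to which the first claim applies. $\square$

These results combine into the coding theorem.

**Theorem 4.** *Let the source and the constraints be arbitrary. Fix one of the six classes of codes, and let $\mathcal C^*$ be the set of laws in $\mathcal C$ which are realizable in it.*

*(a) In a variable-length class, $R<\infty$ is achievable if and only if*

$$
R\ge\inf_{P\in\mathcal C^*}I(P).
$$

*(b) Consider a fixed-length class, and in the deterministic case assume that the source is not discrete. If $\mathcal C$ is convex, then $R<\infty$ is achievable if and only if*

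$$
R\ge\inf_{P\in\mathcal C^*}\max\{I(P),\Lambda(P)\}. \tag{10}
$$

*For general $\mathcal C$, it is achievable if and only if*

$$
R\ge\inf_{m\ge1}\ \inf_{P_1,\dots,P_m\in\mathcal C^*}\frac1m\,\Gamma(P_1\otimes\dots\otimes P_m). \tag{11}
$$

*Proof.* **(a)** The converse is (8). Achievability with common randomness is Theorem 3 of Theis and Wagner (2021). For the other two classes, let $P\in\mathcal C^*$ and $\varepsilon>0$.

With private randomness, Lemma 1 and (3) give a chain $X-Z-Y$ with $H[Z]<\infty$ and $I[X;Z]\le I(P)+\varepsilon$. In the deterministic class we take $Z=Y$. By (3) and (4), a large $m$ gives $A$ of finite entropy with $X-A-Z$ and $I[A;Z]\le I(P)+2\varepsilon$.

The encoder draws each $(A_n,Z_n)$ given $X_n$ and sends the word $\tilde Z^N$ of Lemma 2. The decoder applies $P_{Y\mid Z}$ to each of its symbols, so every letter has law $P$.

Let $\tau$ be the joint type of $(A^N,Z^N)$. An i.i.d. sequence is uniformly distributed given its type, so

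$$
\mathbb E\log|T_\tau|=NH[A,Z]-H[\tau],\qquad\mathbb E\log|T_\tau^A|\le NH[A],\qquad\mathbb E\log|T_\tau^Z|\le NH[Z].
$$

It follows that

$$
H[\tilde Z^N]\le H[\tau]+\mathbb E\log(N^3\rho_\tau)\le NI[A;Z]+2H[\tau]+3\log N.
$$

By (3), the rate is at most $I(P)+3\varepsilon$ for large primes $N$.

In the deterministic class, $Y=\phi(X,X'_1,\dots,X'_r)$, so $(A_n,Z_n)$ can be computed from $X_n$ and $mr$ further source letters. We encode $mr+1$ blocks together, and each block takes its further letters from the other blocks. The code is now deterministic. Each block has the same distribution as before, and the rate bound persists because entropy is subadditive.

**(b)** We show that if $P$ is realizable and $R>\Gamma(P)$, then some code in the class with rate at most $R+\varepsilon$ gives every letter the law $P$.

In the stochastic classes, take the one-shot code of Theorem 1 and use one seed $U$ for the whole block. Given $U=u$, apply Theorem 2 to $W_u$. The blocklength and the set $\mathcal B$ do not depend on $u$. The encoder sends $\hat Z^N\in\mathcal B$, and the decoder applies the one-shot decoder to each symbol. Since $(X_n,\hat Z_n,U)$ is distributed as $(X,Z,U)$, every letter has law $P$.

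In the deterministic class, we only use that $Y$ is finitely valued. Take $Z=Y$. As $W(y\mid x)=P_Y(y)f(x,y)$, domination shows that Theorem 2 applies, and only its encoder is random. Let $a<1$ be the total mass of the atoms of $P_X$, and choose $B\ge1$ with $a^{BN}\le\alpha$. The encoder can be written as a mixture of the function $e$, with weight $a^{BN}$, and another kernel.

Encode $B+1$ blocks together. For each block, inspect the $BN$ letters of the other blocks. If all of them are atoms, apply $e$. Otherwise, the first one which is not an atom has a nonatomic distribution and is independent of the current block. Map it to a uniform variable on $[0,1]$ and use this to implement the other kernel. The resulting code is deterministic, with the same rate and letter laws.

Now let $P_1,\dots,P_m\in\mathcal C^*$. Their product is realizable for the source $X^m$, and has a finitely valued reconstruction in the deterministic case. Applying the above to the product proves achievability in (10) and (11).

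Conversely, the letter laws of a code which meets the constraints lie in $\mathcal C^*$. The second bound of Theorem 3 gives (11). If $\mathcal C$ is convex, their average $\bar P$ lies in $\mathcal C$, and the first bound gives (10) provided that $\bar P$ is realizable. A stochastic encoder realizes it by placing its input at a uniformly chosen position $n$, generating the other letters, and sending $(n,K)$. In the deterministic class, $\bar P$ has a finitely valued reconstruction and $\Gamma(\bar P)<\infty$, so the construction above realizes it. $\square$

The parameter $m$ in (11) only expresses time sharing between feasible laws. For finite sources it can be eliminated without any convexity. Let $\mathcal X$ be finite and $P_X>0$. Consider the subsets of $\mathcal X$ which occur with positive probability as the support of $P_{X\mid Y}(\cdot\mid Y)$. Let $\chi(P)$ be their fractional covering number: the least total of nonnegative weights on these sets which covers every $x$ with weight at least one.

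**Corollary 1.** *For a finite source and arbitrary constraints, the least achievable fixed-length rate, with either common or private randomness, is*

$$
\sup_{0\le\lambda\le1}\ \inf_{P\in\mathcal C}\ \big[\lambda I(P)+(1-\lambda)\log\chi(P)\big].
$$

*Proof.* Every law is realizable with $K=X$. For small $t$, the exceptional event in (2) must be empty, and $f_i(x)>t$ is equivalent to $f_i(x)>0$. A list is therefore an $(R,c)$-cover for some $c$ exactly when the supports of its functions have fractional covering number at most $2^R$. This gives $\Lambda\ge\log\chi$. Equality follows by drawing one list entry for each possible support and conditioning on a bound for $c$.

Fractional covering numbers are multiplicative under products (Lovász, 1975). The objective in (11) is thus the larger of the averages of $I(P_j)$ and of $\log\chi(P_j)$. The claim follows from the minimax theorem, applied to the closed convex hull of the points $(I(P),\log\chi(P))\in[0,\log|\mathcal X|]^2$ with $P\in\mathcal C$. $\square$

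For the RDPF, both resources can be removed with no condition on the divergence.

**Corollary 2.** *Let $D$ be any function of the two marginals. Let $d$ be bounded and measurable, or let $d(x,y)=\|x-y\|^p$ on a Euclidean space with $p>0$ and $\mathbb E\|X\|^p<\infty$. If $R(\theta_d,\theta_D)$ is finite and $R(\cdot,\theta_D)$ is left-continuous at $\theta_d$, then it is achievable by fixed-length codes with private randomness.*

*Proof.* By left-continuity, some law $P$ satisfies the perception constraint, has distortion strictly below $\theta_d$, and has $I(P)\le R(\theta_d,\theta_D)+\varepsilon$. Take increasing finite partitions of $\mathcal X$ and $\mathcal Y$ which generate the Borel sets. Let $f_j$ be the average of $f$ under $P_X\otimes P_Y$ over the cells of the $j$th product partition, and let $P^{(j)}$ have density $(1-1/j)f_j+1/j$.

This law has the same marginals as $P$, and $I(P^{(j)})\le I(P)$ by Jensen's inequality. It is realized by sending the cell of $X$. Its density is bounded away from zero, so $\Lambda(P^{(j)})=0$. By martingale convergence, $P^{(j)}\to P$ in total variation. Moreover, $d$ is uniformly integrable over all couplings of $P_X$ and $P_Y$; in the second case this holds because finite distortion implies $\mathbb E\|Y\|^p<\infty$. Hence $P^{(j)}\in\mathcal C^*$ for large $j$, and (11) applies with $m=1$. $\square$

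Since the RDPF is monotone, the continuity condition excludes at most countably many $\theta_d$ for each $\theta_D$.

## 4 Discussion

Theorem 4 separates the roles of the two resources used by Theis and Wagner (2021). Randomness determines only which laws are realizable. For example, if the source has finite entropy or the reconstruction alphabet is finite, their theorem holds for all constraints with private randomness alone. Variable-length coding, on the other hand, can lower the price of a law which fixed-length codes also realize. Three examples show that the qualifications in Theorem 4 are needed.

First, the covering rate matters even when all transitions have positive probability. Let $Y=\operatorname{sign}(X+\sigma\xi)$ for a symmetric source $X$ and independent standard normal noise $\xi$, and let $\mathcal C$ contain only this law. Then $f(x,\pm)=2\Phi(\pm x/\sigma)$, where $\Phi$ is the normal distribution function. The set $\{y:f(X,y)>t\}$ equals each of the two singletons with probability $\Pr[X\le\sigma\Phi^{-1}(t/2)]$, and otherwise contains both signs. For a standard normal source this probability is $t^{\sigma^2+o(1)}$, so $\Lambda=0$ and the fixed-length rate is $I(P)$. For a Laplace source it is $t^{o(1)}$, so the family in (2) must contain both singletons for small $t$, and $\Lambda=1$. The Laplace source thus needs a full bit at every noise level, although $I(P)\to0$ as $\sigma\to\infty$.

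Second, realizability matters even for the RDPF. Let $X$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $F$ be a closed, nowhere dense set of measure $\mu>0$. Let $d(x,y)$ be the distance from $y-x$ to $F$, and require zero distortion and perfect realism. Adding uniform noise on $F$ shows that the RDPF is at most $\log(1/\mu)$. Without common randomness, $X_n$ and $Y_n$ are independent given a message of positive probability. Their conditional supports $S,S'$ have positive measure and satisfy $S'-S\subseteq F$. By Steinhaus's theorem $S'-S$ contains an interval, so no finite rate is achievable. In particular, the continuity condition in Corollary 2 cannot be dropped.

Third, (10) can fail for deterministic coding of a discrete source. Let $P_s$ be the law of $(X_1,X_1\oplus X_2)$ for a Bernoulli$(s)$ source, and let $\mathcal C=\{P_p\}$ with $p$ transcendental. This law is realizable, and $\Gamma(P_p)=I(P_p)\le h_2(p)$. The letter probabilities of a deterministic code are integer polynomials in $p$. A code which produces $P_p$ therefore produces $P_s$ on a Bernoulli$(s)$ source for every $s$. By (8), its fixed-length rate is at least $I(P_{1/4})=h_2(3/8)-h_2(1/4)>0.14$, however small $p$ is. The optimal rate in this remaining case involves arithmetic properties of the source probabilities, and we have not determined it.
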